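# Estimating Rollout Effects from Session-Sampled Pricing Experiments: Minimax Rates and the Limits of Field Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Some online pricing experiments redraw the policy at every login and keep only a random fraction of the session logs. Zhang, Ruan, Jin, and Teo (2026) use such an experiment to estimate an 11.3% revenue lift associated with the first observed assignment. We determine how accurately the same design can measure the rollout effect, the gain from showing the new policy at every login.

Suppose that revenue is bounded, customers may react arbitrarily to earlier offers, and a booking has more than $t$ logins with probability at most $\sigma^t$ for a known $\sigma<1$. The minimax root mean squared error from $n$ bookings is then $n^{-\omega/2+o(1)}$, where $\omega$ solves an extremal problem for holomorphic functions of two variables. An explicit weighted average attains this rate. With sampling rate $q$ and smaller assignment probability $p$, we have $\omega=1$ exactly when $\sigma/(1-\sigma)\le qp/(1-p)$. The exponent has a closed form for $q\ge2/3$ and has order $1/\log(1/q)$ as $q\to0$.

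For the airline's sampling rate and reported allocation, with the illustrative value $\sigma=1/2$, no estimator converges uniformly faster than $n^{-0.096}$. Sampling whole bookings would give about $n^{-0.244}$. Below an explicit sampling rate, the parametric rate also fails for logit customers with fixed valuations, provided their patience may depend on those valuations.

## 1. Introduction

A firm runs a pricing experiment to decide whether to adopt a policy. After adoption, a customer sees that policy at every visit, whereas during the experiment she may see a different policy each time. If the logs are also sampled by session, the analyst does not know which other offers she saw, or how many there were.

The airline experiment of Zhang et al. (2026) has both features. It compares prices from optimal choice model trees with static prices, randomizes at each login, and is analyzed through a 10% sample of sessions. Each booking's revenue is attributed to the policy at its earliest sampled login. The authors show that this comparison has a valid causal interpretation. Their Appendix E distinguishes it from the effect of a persistent policy and notes that reassignment may attenuate the latter.

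The natural way to strengthen this result is to correct for reassignment and report the persistent effect. Two obstacles interact. Long runs of one policy are rare, and a history that looks like such a run may contain unobserved offers from the other policy. Standard importance weighting cannot be applied because most assignments are missing. Long histories cannot simply be discarded because their length is missing too.

We show that a correction is possible, and we find the best exponent at which any correction can converge.

### 1.1 Contributions

All results concern two policies, independent bookings, bounded revenue, and known design probabilities.

- **The optimal rate under arbitrary carryover.** Given a known geometric bound on the number of logins, we construct an estimator from one linear system with $O(\log^2n)$ unknowns and prove a lower bound with the same exponent (Theorem 1). The lower bound holds even if the first and last logins of every booking are disclosed.

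- **The cost of sampling sessions.** We locate the exact threshold at which the parametric exponent is lost. We also give a closed form at high sampling rates and an explicit upper bound on the exponent at every rate. In a stated parameter range, that bound is asymptotically exact as $q\to0$ (Proposition 1). We do not obtain a closed form for all parameters.

- **Limits for simpler customers.** With at most $L$ logins and $p\le1/3$, we determine the minimax error within universal constants at every sample size (Theorem 2). For customers with fixed valuations, we find the sampling threshold for root-$n$ estimation, excluding the boundary case (Proposition 2).

### 1.2 Related Literature

**Experiments with Repeated Exposure.** With complete logs, persistent effects are identified by the g-formula (Robins 1986) and can be estimated by products of inverse assignment probabilities (Precup et al. 2000). The closest rate result is that of Hu and Wager (2023). For partially observed Markov decision processes, they obtain slow polynomial minimax rates determined by overlap and mixing. Our special case $q=1$ reflects the same tradeoff. Cortez-Rodriguez et al. (2023) obtain bounds exponential in the interaction order under network interference, which parallel the case $q=1$ of Theorem 2. All of these works observe every assignment.

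Basse et al. (2023) design experiments under habituation, and Wu et al. (2024) study price experiments with forward-looking customers. Lin and Misra (2022) show that fragmented customer histories can cause biases other than attenuation. Our Example 1 is in the same spirit. To our knowledge, no minimax rate was known when assignments are deleted from a history of unknown length.

**Recovery from Lossy Samples.** Lossy population recovery estimates a distribution from strings with erased coordinates. The alternating weights in Section 4 adapt an inversion used there (Dvir et al. 2012) and in photon counting (Kiss et al. 1995). The photon-counting literature also contains a variance threshold of the form found in Proposition 2, for thermal light.

Moitra and Saks (2013) brought complex analysis to population recovery. Polyanskiy et al. (2017) found its optimal exponent, with a transition at retention probability $1/2$; see also De et al. (2017). Donoho and Liu (1991) and Polyanskiy and Wu (2019) reduce the estimation of linear functionals to a modulus of continuity.

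We follow this strategy of pairing a linear estimator with a two-point bound through generating functions. The new work is to determine the modulus for sampled treatment histories. Population recovery reduces to one count and one complex variable. Here both exposure counts affect revenue, and the problem is to extrapolate from an ellipsoid to a point of the $\ell_1$ ball in $\mathbb C^2$.

### 1.3 Organization

Section 2 describes the experiment. Section 3 gives the estimator and its optimal exponent. Section 4 treats two restricted classes of customers, and Section 5 evaluates the bounds for the airline design. Section 6 concludes. The appendix contains the proofs.

## 2. Model and Problem Formulation

### 2.1 Bookings and Session Logs

There are two policies, $a\in\{0,1\}$. For every assignment sequence $\boldsymbol z\in\{0,1\}^{\mathbb N}$, a *booking type* specifies a number of logins $T(\boldsymbol z)\in\{1,2,\ldots\}$ and a revenue $Y(\boldsymbol z)\in[0,1]$. Customers cannot anticipate assignments: changing $\boldsymbol z$ after position $T(\boldsymbol z)$ changes neither quantity. A *population* is a distribution over types.

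The experiment draws $n$ independent bookings. Login $t$ shows policy $Z_t=a$ with probability $p_a$ and is sampled, written $S_t=1$, with probability $q\in(0,1]$. These draws are independent of each other and of the type. We label the policies so that $0<p:=p_0\le p_1$, and we write $\boldsymbol p=(p_0,p_1)$.

A booking with no sampled login leaves an empty record. Otherwise, its record contains $Y$ and the ordered list of sampled assignments. Let $\boldsymbol J=(J_0,J_1)$ count the sampled logins under each policy. The analyst knows $n$, $p$, and $q$. This is the assignment and sampling mechanism of Zhang et al. (2026, Appendix E), with one stratum and one passenger per booking.

### 2.2 Rollout Effect and Minimax Error

The rollout effect is
$$
\tau=\mathbb E\,Y(1,1,\ldots)-\mathbb E\,Y(0,0,\ldots).
$$
For a class $\mathcal C$ of populations, define
$$
R_n(\mathcal C)=\inf_{\hat\tau}\ \sup_{\mathcal C}\ \{\mathbb E(\hat\tau-\tau)^2\}^{1/2},
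$$
where the infimum is over all estimators based on the records.

For $\sigma\in(0,1)$, the class $\mathcal C_\sigma$ contains the populations satisfying
$$
\Pr\{T(\boldsymbol z)>t\}\le\sigma^t\qquad\text{for every fixed }\boldsymbol z\text{ and every }t\ge0.
$$
This holds, for instance, if the probability of returning never exceeds $\sigma$. Both returns and purchases may depend on all earlier offers.

**Example 1 (Sign reversal).** Suppose every booking has two logins. Expected revenue is $0.2$ if both show policy 0, $0.18$ if both show policy 1, and $0.1535$ if the customer sees the policy change. With $p=0.1166$, the ratio of mean revenues by first observed assignment is
$$
\frac{0.18\,p_1+0.1535\,p_0}{0.2\,p_0+0.1535\,p_1}\approx1.113.
$$
Yet rolling out policy 1 loses 10% of revenue. A correction must therefore use more than the first observed assignment.

## 3. Minimax Estimation under Arbitrary Carryover

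We encode the population in one function. The rollout effect depends on its values at two points, while the data measure it near a third point.

### 3.1 The Revenue Generating Function

For a pair $\boldsymbol k=(k_0,k_1)$ of nonnegative integers, write $|\boldsymbol k|=k_0+k_1$ and $\boldsymbol x^{\boldsymbol k}=x_0^{k_0}x_1^{k_1}$. Let $\boldsymbol e_0,\boldsymbol e_1$ be the coordinate vectors. A bounded array $b$ defines
$$
G_b(\boldsymbol x)=\sum_{\boldsymbol k}\binom{|\boldsymbol k|}{k_0}b_{\boldsymbol k}\,\boldsymbol x^{\boldsymbol k}
\qquad\text{on}\qquad
\Omega=\{\boldsymbol x\in\mathbb C^2:|x_0|+|x_1|<1\}.
$$
Set
$$
c=\sigma(1-q),\qquad r=\sqrt{\sigma q(1-c)}. \tag{1}
$$
Let $m_{\boldsymbol j}(G)$ be the coefficient of $\boldsymbol u^{\boldsymbol j}$ in $G\bigl(p_0(c+\sigma qu_0),\,p_1(c+\sigma qu_1)\bigr)$. For $b\equiv1$, we have $G_b=1/(1-x_0-x_1)$, and these coefficients are
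$$
\mu_{\boldsymbol j}=\binom{|\boldsymbol j|}{j_0}\frac{(\sigma q)^{|\boldsymbol j|}\,\boldsymbol p^{\boldsymbol j}}{(1-c)^{|\boldsymbol j|+1}}.
$$

**Lemma 1 (Representation).** *Every population in $\mathcal C_\sigma$ has an array $b$, with $b_{\boldsymbol 0}=0$ and $0\le b_{\boldsymbol k}\le1/\sigma$, such that*
$$
\mathbb E\,Y(a,a,\ldots)=G_b(\sigma\boldsymbol e_a),\qquad
\mathbb E[Y\,\mathbb I\{\boldsymbol J=\boldsymbol j\}]=m_{\boldsymbol j}(G_b).
$$
*Replacing $Y$ by $Y\,\mathbb I\{T\le M\}$ sets the entries with $|\boldsymbol k|>M$ to zero. Moreover, $\Pr\{\boldsymbol J=\boldsymbol j\}\le\mu_{\boldsymbol j}/\sigma$.*

The region on which the data measure $G_b$ accurately turns out to be the ellipsoid
$$
\mathcal K=\{\boldsymbol x\in\mathbb C^2:|\boldsymbol x-c\boldsymbol p|_*\le r\},
\qquad
|\boldsymbol x|_*^2:=\frac{|x_0|^2}{p_0}+\frac{|x_1|^2}{p_1}.
$$
Cauchy–Schwarz gives $|x_0|+|x_1|\le c+r$ on $\mathcal K$. Since $\sigma q<1-c$, we have $c+r<1$, so $\mathcal K\subset\Omega$.

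Write $\|f\|_E=\sup_E|f|$. Let $\omega_a$ be the largest number in $[0,1]$ such that
$$
|f(\sigma\boldsymbol e_a)|\le\|f\|_{\mathcal K}^{\omega_a}
\qquad\text{for all holomorphic }f\text{ with }\|f\|_\Omega\le1, \tag{2}
$$
and put $\omega=\min\{\omega_0,\omega_1\}$. Inequalities of this form are known as two-constants theorems (see Klimek 1991).

### 3.2 The Estimator and the Optimal Exponent

Let $n\ge2$, $M=\lceil\log n/\log(1/\sigma)\rceil$, and $\mathcal I=\{\boldsymbol k:1\le|\boldsymbol k|\le M\}$. Define a vector $\ell$ and a square matrix $A$ by their actions on $b\in\mathbb R^{\mathcal I}$:
$$
\ell^\top b=G_b(\sigma\boldsymbol e_1)-G_b(\sigma\boldsymbol e_0),
\qquad
(Ab)_{\boldsymbol j}=\frac{m_{\boldsymbol j}(G_b)}{\sqrt{\mu_{\boldsymbol j}}}\quad(\boldsymbol j\in\mathcal I).
$$
The estimator is
$$
\hat\tau=\frac1n\sum_{i:\,\boldsymbol J_i\in\mathcal I}Y_i\,\frac{h_{\boldsymbol J_i}}{\sqrt{\mu_{\boldsymbol J_i}}},
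\qquad
h=nA(I+nA^\top A)^{-1}\ell. \tag{3}
$$
Its weights depend only on $(n,\sigma,p,q)$, and it uses only bookings that appear in the sample.

**Theorem 1 (Minimax exponent).** *Fix $\sigma\in(0,1)$, $p\in(0,1/2]$, and $q\in(0,1]$.*

*(i) Over $\mathcal C_\sigma$, estimator (3) has root mean squared error at most $C(\log n)^2n^{-\omega/2}$, where $C$ depends only on $\sigma$.*

*(ii) For each $\theta>\omega$, there is $C_\theta>0$, independent of $n$, such that $R_n(\mathcal C_\sigma)\ge C_\theta n^{-\theta/2}$. This remains true if the revenue, first login, and last login of every booking are disclosed.*

*Consequently, $R_n(\mathcal C_\sigma)=n^{-\omega/2+o(1)}$.*

The lower bound needs only weak carryover. In its construction, the number of logins is independent of the offers. Earlier offers change the final purchase probability by an amount that can be made smaller than any fixed constant.

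### 3.3 Evaluating the Exponent

Let $\mathbb D$ be the open unit disk, and let $\Delta\subset\mathbb D$ be a closed disk with real center $x$ and radius $\rho>0$. Define
$$
t_\pm=\operatorname{artanh}(x\pm\rho),\qquad
\alpha=\tanh\frac{t_++t_-}{2},\qquad
s=\tanh\frac{t_+-t_-}{2}.
$$
The automorphism $\psi(\zeta)=(\zeta-\alpha)/(1-\alpha\zeta)$ of $\mathbb D$ maps $\Delta$ onto $\{|\zeta|\le s\}$. The harmonic measure of $\Delta$ at $y\in\mathbb D$ is
$$
\operatorname{hm}(y;x,\rho)=\min\left\{1,\frac{\log|\psi(y)|}{\log s}\right\}. \tag{4}
$$
It equals one exactly when $y\in\Delta$. Finally, put
$$
\Lambda=1+\frac{1-p}{pq},\qquad d=1-2p.
$$

**Proposition 1 (Dependence on the design).** *Under the conditions of Theorem 1, $\omega>0$ and the following hold.*

*(i) Threshold. We have $\omega=1$ if and only if $\sigma\Lambda\le1$.*

*(ii) High sampling rates. If $q\ge(1+\sigma)/(2+\sigma)$, then*
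$$
\omega_a=\operatorname{hm}\Bigl(\sigma;\ cp_a,\ \sqrt{p_a\{r^2-(1-p_a)c^2\}}\Bigr).
$$
*In particular, $\omega=\min\{1,\,2\log\sigma/\log(p\sigma)\}$ when $q=1$.*

*(iii) All sampling rates. We have $\omega\le\operatorname{hm}(\sigma;-cd,r)$.*

*(iv) Low sampling rates. For fixed $\sigma$ and $p$, $\omega=\Theta(1/\log(1/q))$ as $q\to0$. If also $(1+\sigma)^2\le2(1+\sigma^2d)$, then bound (iii) is asymptotically exact, and*
$$
\lim_{q\to0}\ \frac{\omega}{2}\log\frac1q=\log\frac{1+\sigma^2d}{\sigma(1+d)}.
$$

The threshold in (i) can be written as
$$
\frac{\sigma}{1-\sigma}\le q\cdot\frac{p}{1-p}.
$$
The left side is the largest mean number of return visits allowed by the class. The right side is the sampling rate times the odds of the rarer policy. The extra condition in (iv) holds for every $p\le1/2$ when $\sigma\le\sqrt2-1$.

## 4. Restricted Customer Behavior

The construction behind Theorem 1 uses long histories and reactions to past prices. We now remove each feature in turn.

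### 4.1 A Bounded Number of Logins

Let $\mathcal B_L$ contain the populations with $T\le L$. Define
$$
W_a=\prod_{t\le T:\,S_t=1}\left[1+\frac1q\left(\frac{\mathbb I\{Z_t=a\}}{p_a}-1\right)\right]. \tag{5}
$$
An empty record has $W_1-W_0=0$, so $Y(W_1-W_0)$ is always observable.

**Theorem 2 (Finite-sample error).** *Suppose $p\le1/3$. For all $n,L\ge1$ and $q\in(0,1]$,*
$$
\frac1{12}\min\left\{1,\sqrt{\Lambda^L/n}\right\}
\le R_n(\mathcal B_L)\le
\min\left\{1,\,2\sqrt{\Lambda^L/n}\right\}.
$$
*The sample mean of $Y(W_1-W_0)$ is unbiased and has root mean squared error at most $2\sqrt{\Lambda^L/n}$.*

A cap on logins restores the root-$n$ rate, but the required sample size grows like $\Lambda^L$. With complete logs, the base is $1/p$.

### 4.2 Fixed Valuations

Suppose that utilities do not change across logins. A customer has a patience $H$ and payments $v_0,v_1\in[0,1]$. Here $v_a$ is the price of her preferred option under policy $a$, with $v_a=0$ if she prefers not to buy. She buys at the first login with $v_{Z_t}>0$ and then leaves. If there is no such login among the first $H$, she leaves without buying.

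Let $\mathcal V_\sigma$ contain all joint distributions of $(v_0,v_1,H)$ with $\Pr\{H>t\}\le\sigma^t$. For this class, a sampled login also shows whether the purchase occurred there. Put $\tilde\sigma=\sigma p_1$, and define $\tilde c,\tilde r$ by (1) with $\tilde\sigma$ in place of $\sigma$.

**Proposition 2 (Threshold for fixed valuations).** *If $\tilde\sigma(1-q)<q$, then $R_n(\mathcal V_\sigma)=O(n^{-1/2})$. If $\tilde\sigma(1-q)>q$, then for some $C>0$ independent of $n$,*
$$
R_n(\mathcal V_\sigma)\ge Cn^{-\tilde\omega/2},
\qquad
\tilde\omega=\operatorname{hm}(0;\tilde c,\tilde r)<1.
$$
*The lower bound holds for one product with logistic valuations, where patience may depend on the valuation.*

For these customers, complete logs would reduce the problem to an ordinary comparison of first logins. The slow rate is due entirely to session sampling. It occurs even when a single logit leaf describes demand exactly under each persistent price.

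## 5. Implications for the Airline Experiment

Zhang et al. (2026) use $q=0.1$ and attribute 22,186 of 190,220 passengers to static pricing. Taking this share as the assignment probability gives $p\approx0.1166$ and $\Lambda\approx76.74$. They do not report the distribution of logins, so the values of $\sigma$ and $L$ below are illustrative.

**Convergence rates.** Under arbitrary carryover, the parametric exponent is lost once $\sigma$ exceeds $1/\Lambda\approx0.013$. Under fixed valuations, it is lost once $\sigma$ exceeds about $0.126$.

Table 1 compares session sampling with retaining all logins for a random 10% of bookings. The two schemes store the same expected number of sessions. The second gives complete logs for about $n/10$ bookings and therefore has the exponent for $q=1$.

**Table 1.** Minimax exponent $\omega/2$ over $\mathcal C_\sigma$, from Proposition 1(ii) and (iii).

| $\sigma$ | 10% of bookings | 10% of sessions |
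|---|---|---|
| 0.10 | 0.500 | at most 0.380 |
| 0.25 | 0.392 | at most 0.231 |
| 0.50 | 0.244 | at most 0.096 |

**Finite samples.** Suppose every booking has three logins. Then $n=702{,}000$ bookings produce about 190,000 nonempty records, matching the scale of the experiment.

The proof of Theorem 2, with $\varepsilon=\pm1/8$, constructs two populations with rollout lifts of about $-11\%$ and $+14\%$. Each has per-booking $\chi^2$ divergence at most $\Lambda^{-3}/64$ from a common population. The total variation distance between their full datasets is therefore at most
$$
\sqrt{\exp(n\Lambda^{-3}/64)-1}<0.16.
$$
Every decision rule selects the better policy with probability below $0.58$ in at least one of these two populations.

These are worst-case statements about the design. They do not contradict the reported first-observed-assignment effect, and they are not evidence that the airline's rollout effect is negative.

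## 6. Conclusions

Under a geometric bound on logins, the rollout effect can be recovered from session-sampled logs without a model of carryover. Estimator (3) does so with the optimal exponent. Session sampling can lower that exponent, whereas sampling whole bookings leaves it unchanged. A better exponent therefore requires different data or further assumptions about customers.

Two questions remain. We have no closed form for $\omega$ when $\sigma\Lambda>1$ and $q<(1+\sigma)/(2+\sigma)$. Our estimator also takes $\sigma$ as an input, and we have not studied adaptation to an unknown tail bound.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

For a word $w\in\{0,1\}^t$, let $y(w)=\mathbb E[Y(\boldsymbol z)\,\mathbb I\{T(\boldsymbol z)=t\}]$, where $\boldsymbol z$ is any sequence beginning with $w$. This is well defined because customers cannot anticipate assignments. The tail bound gives $0\le y(w)\le\sigma^{t-1}$.

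For $|\boldsymbol k|\ge1$, let $b_{\boldsymbol k}$ be $\sigma^{-|\boldsymbol k|}$ times the average of $y(w)$ over the words with counts $\boldsymbol k$. Then $0\le b_{\boldsymbol k}\le1/\sigma$ and
$$
G_b(\sigma\boldsymbol x)=\sum_w y(w)\prod_t x_{w_t}.
$$
Setting $\boldsymbol x=\boldsymbol e_a$ gives the first identity. Independence of assignment and sampling gives
$$
\mathbb E[Y\boldsymbol u^{\boldsymbol J}]=\sum_w y(w)\prod_t p_{w_t}(1-q+qu_{w_t}),
$$
and comparing coefficients gives the second. The truncation statement follows from the definition of $y(w)$.

Finally, $m_{\boldsymbol j}(G_b)$ is nondecreasing in every entry of $b$. Applying the second identity with $Y\equiv1$ therefore gives $\Pr\{\boldsymbol J=\boldsymbol j\}\le\mu_{\boldsymbol j}/\sigma$. ∎

### A.2 Two Auxiliary Lemmas

Define $\|G\|_{\rm obs}^2=\sum_{\boldsymbol j}|m_{\boldsymbol j}(G)|^2/\mu_{\boldsymbol j}$.

**Lemma 2 (Norm comparisons).** *If $G=G_b$ is a polynomial of degree at most $M$, then*
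$$
\frac{\|b\|_\infty}{M+1}\le\|G\|_\Omega\le(M+1)\|b\|_\infty, \tag{6}
$$
$$
\frac{1-c}{M+1}\|G\|_{\mathcal K}^2\le\|G\|_{\rm obs}^2\le(M+1)\|G\|_{\mathcal K}^2. \tag{7}
$$

*Proof.* The binomial theorem gives $|G(\boldsymbol x)|\le\|b\|_\infty\sum_{t\le M}(|x_0|+|x_1|)^t$, which proves the right side of (6).

For the left side, $|b_{\boldsymbol 0}|=|G(\boldsymbol 0)|\le\|G\|_\Omega$. If $t=|\boldsymbol k|\ge1$, Cauchy's estimate on the torus $|x_a|=k_a/t$ gives
$$
|b_{\boldsymbol k}|\binom{t}{k_0}(k_0/t)^{k_0}(k_1/t)^{k_1}\le\|G\|_\Omega.
$$
The factor multiplying $|b_{\boldsymbol k}|$ is the largest probability of a $\mathrm{Binomial}(t,k_0/t)$ variable. It is therefore at least $1/(t+1)$.

For (7), write
$$
F(\boldsymbol v)=G(cp_0+r\sqrt{p_0}\,v_0,\ cp_1+r\sqrt{p_1}\,v_1)=\sum_{\boldsymbol j} f_{\boldsymbol j}\boldsymbol v^{\boldsymbol j}.
$$
The supremum of $|F|$ over the Euclidean unit ball is $\|G\|_{\mathcal K}$. By (1),
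$$
|m_{\boldsymbol j}(G)|^2=|f_{\boldsymbol j}|^2\boldsymbol p^{\boldsymbol j}\left(\frac{\sigma q}{1-c}\right)^{|\boldsymbol j|}.
$$
Hence $\|G\|_{\rm obs}^2=(1-c)\Sigma$, where $\Sigma=\sum_{\boldsymbol j}|f_{\boldsymbol j}|^2/\binom{|\boldsymbol j|}{j_0}$.

On the unit ball, Cauchy–Schwarz gives $|F(\boldsymbol v)|^2\le\Sigma\sum_{t\le M}\|\boldsymbol v\|_2^{2t}\le(M+1)\Sigma$. This proves the left side of (7).

Under the uniform distribution on the unit sphere of $\mathbb C^2$, monomials are orthogonal and $|v_0|^2$ is uniform on $[0,1]$. Thus $\mathbb E|\boldsymbol v^{\boldsymbol j}|^2=j_0!\,j_1!/(|\boldsymbol j|+1)!$, and $\|G\|_{\mathcal K}^2\ge\mathbb E|F|^2\ge\Sigma/(M+1)$. ∎

The next lemma is a standard two-point bound (Brown and Low 1996).

**Lemma 3 (Two populations).** *Suppose two populations in $\mathcal C$ have effects $\tau,\tau'$ and record distributions $Q,Q'$ with $\chi^2(Q'\|Q)\le1/n$. Then $R_n(\mathcal C)\ge|\tau'-\tau|/3$.*

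*Proof.* Let an estimator have root mean squared error at most $R$ under both populations. The likelihood ratio of the $n$ records has second moment at most $(1+1/n)^n\le e$. Cauchy–Schwarz gives
$$
|\tau'-\tau|\le\mathbb E'|\hat\tau-\tau'|+\mathbb E'|\hat\tau-\tau|\le(1+\sqrt e)R\le3R.\qquad∎
$$

Adding information to a record cannot decrease $\chi^2$. It therefore suffices to verify the hypothesis for an enlarged record.

### A.3 Proof of Theorem 1

**Error of the estimator.** Let $v=(I+nA^\top A)^{-1}\ell$. Then $h=nAv$ and $\ell-A^\top h=v$. Define $\delta>0$ by
$$
\delta^2=\ell^\top v=\|v\|_2^2+n\|Av\|_2^2=\|v\|_2^2+\|h\|_2^2/n. \tag{8}
$$
Let $W=h_{\boldsymbol J}/\sqrt{\mu_{\boldsymbol J}}$ if $\boldsymbol J\in\mathcal I$, and let $W=0$ otherwise. Lemma 1 gives $\mathbb EW^2\le\|h\|_2^2/\sigma\le n\delta^2/\sigma$. Hence $\operatorname{Var}\hat\tau\le\delta^2/\sigma$.

Let $b$ be the population's array restricted to $\mathcal I$. By Lemma 1, $\mathbb E[YW\,\mathbb I\{T\le M\}]=h^\top Ab$. Since $\sigma^M\le1/n$ and $|\mathcal I|\le(M+1)^2$,
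$$
\begin{aligned}
|\tau-\ell^\top b|&\le1/n,\\
|\ell^\top b-h^\top Ab|=|v^\top b|&\le(M+1)\delta/\sigma,\\
|\mathbb E[YW\,\mathbb I\{T>M\}]|&\le(\sigma^M\,\mathbb EW^2)^{1/2}\le\delta/\sqrt\sigma.
\end{aligned}
$$
The root mean squared error is therefore at most $(M+3)\delta/\sigma+1/n$.

**Bounding $\delta$.** Put $G=G_v-G_v(c\boldsymbol p)$. Subtracting the constant makes $m_{\boldsymbol 0}(G)=0$ and leaves every other $m_{\boldsymbol j}$ unchanged. Thus $\|G\|_{\rm obs}=\|Av\|_2\le\delta/\sqrt n$.

Let $B=2(M+1)/\sqrt{1-\sigma}$. Lemma 2 and (8) give
$$
\|G\|_\Omega\le2\|G_v\|_\Omega\le B\delta,
\qquad
\|G\|_{\mathcal K}\le B\delta/\sqrt n.
$$
Applying (2) to $G/(B\delta)$ yields
$$
\delta^2=G(\sigma\boldsymbol e_1)-G(\sigma\boldsymbol e_0)\le2B\delta\,n^{-\omega/2}.
$$
Hence $\delta\le2Bn^{-\omega/2}$, which proves (i).

**A polynomial that the data barely detect.** Fix $\theta>\omega$ and choose $a$ with $\omega_a=\omega$. There is a holomorphic $f$ with
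$$
\|f\|_\Omega\le1,\qquad |f(\sigma\boldsymbol e_a)|>\|f\|_{\mathcal K}^\theta.
$$
This follows from the maximality of $\omega_a$ if $\theta\le1$. If $\theta>1$, take $f\equiv1/2$.

For $t<1$ close to one, $tf(t\boldsymbol x)$ satisfies the same strict inequality, and its Taylor series converges uniformly on $\overline\Omega$. Truncate this series and multiply by a constant of modulus one. We obtain a polynomial $P$, of some degree $D$, and a number $s$ with
$$
\|P\|_\Omega<1,\qquad \|P\|_{\mathcal K}<s<1,\qquad P(\sigma\boldsymbol e_a)\ge s^\theta.
$$

Let $\nu$ be the least nonnegative integer with $s^\nu\le n^{-1/2}$, and define the array $b$ by
$$
G_b(\boldsymbol x)=\frac\varepsilon2\left\{P(\boldsymbol x)^\nu+\overline{P(\bar{\boldsymbol x})}^{\,\nu}\right\}.
$$
The array is real. Both $\Omega$ and $\mathcal K$ are invariant under conjugation, so Lemma 2 gives
$$
\|b\|_\infty\le\varepsilon(\nu D+1)\|P\|_\Omega^\nu,
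\qquad
\|G_b\|_{\rm obs}\le\varepsilon\sqrt{\nu D+1}\,\|P\|_{\mathcal K}^\nu.
$$
Because $\|P\|_\Omega<1$ and $\|P\|_{\mathcal K}<s$, we can choose $\varepsilon>0$ independently of $n$ so that
$$
\|b\|_\infty\le1,\qquad
\|G_b\|_{\rm obs}\le n^{-1/2},\qquad
G_b(\sigma\boldsymbol e_a)\ge\varepsilon s^\theta n^{-\theta/2}. \tag{9}
$$

**The two populations.** In both populations, $T$ is independent of the assignments and $\Pr\{T>t\}=\sigma^t$. In the first, $Y$ is an independent $\mathrm{Bernoulli}(1/2)$ variable. In the second, $Y$ is Bernoulli with conditional mean $(1+\xi)/2$, where
$$
\xi=\mathbb I\{T\ge2,\ Z_T=a\}\,b_{\boldsymbol N}
$$
and $\boldsymbol N$ counts the assignments among $Z_2,\ldots,Z_{T-1}$. Both populations belong to $\mathcal C_\sigma$.

Given $T\ge2$, the number of intermediate logins equals $t$ with probability $(1-\sigma)\sigma^t$. Under the persistent policy $1-a$, we have $\xi=0$. Therefore
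$$
|\tau'-\tau|=\tfrac12\sigma(1-\sigma)\,G_b(\sigma\boldsymbol e_a). \tag{10}
$$

Enlarge every record to $(O,Y)$. Here $O$ contains $\mathbb I\{T\ge2\}$, the assignments and sampling indicators of the first and last logins, and the ordered list of sampled intermediate assignments. The distribution of $O$ is the same in both populations, so
$$
\chi^2=\mathbb E\bigl[(\mathbb E[\xi\mid O])^2\bigr].
$$

Let $\boldsymbol J'$ count the sampled intermediate assignments. Conditional on $T\ge2$, the calculation in Lemma 1 gives
$$
\Pr\{\boldsymbol J'=\boldsymbol j\}=(1-\sigma)\mu_{\boldsymbol j},
\qquad
\mathbb E[b_{\boldsymbol N}\mathbb I\{\boldsymbol J'=\boldsymbol j\}]=(1-\sigma)m_{\boldsymbol j}(G_b).
$$
Given $(\boldsymbol N,\boldsymbol J')$, all orderings of the sampled list are equally likely. The first and last logins are independent of the intermediate ones. Thus
$$
\mathbb E[\xi\mid O]=\mathbb I\{T\ge2,\ Z_T=a\}\,\frac{m_{\boldsymbol J'}(G_b)}{\mu_{\boldsymbol J'}},
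$$
and $\chi^2=\sigma(1-\sigma)p_a\|G_b\|_{\rm obs}^2\le1/n$. Lemma 3, together with (9) and (10), proves (ii). ∎

### A.4 Proof of Proposition 1

**Comparison with a disk.** Let $\Delta$, $\psi$, and $s$ be as in (4). We use two facts.

(a) Suppose $\varphi:\mathbb D\to\Omega$ is holomorphic, $\varphi(\Delta)\subseteq\mathcal K$, and $\varphi(y)=\sigma\boldsymbol e_a$. Then $\omega_a\ge\operatorname{hm}(y;x,\rho)$.

This is immediate if $y\in\Delta$. Otherwise, use Hadamard's three-circles theorem: a holomorphic $g$ bounded by one on $\mathbb D$ satisfies
$$
|g(\zeta)|\le\Bigl(\max_{|\zeta'|\le s}|g(\zeta')|\Bigr)^{\log|\zeta|/\log s}
\qquad(s\le|\zeta|<1).
$$
Apply this to $g=f\circ\varphi\circ\psi^{-1}$ at $\zeta=\psi(y)$.

(b) Suppose $\pi:\Omega\to\mathbb D$ is holomorphic, $\pi(\mathcal K)\subseteq\Delta$, and $\pi(\sigma\boldsymbol e_a)=y$. Then $\omega_a\le\operatorname{hm}(y;x,\rho)$.

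Indeed, applying (2) to $\psi\circ\pi$ gives $|\psi(y)|\le s^{\omega_a}$.

**Positivity.** The complex line through $\sigma\boldsymbol p$ and $\sigma\boldsymbol e_a$ meets $\Omega$ in a bounded convex planar domain. The Riemann mapping theorem gives a holomorphic $\varphi:\mathbb D\to\Omega$ and $t\in(0,1)$, both independent of $q$, with
$$
\varphi(0)=\sigma\boldsymbol p,\qquad\varphi(t)=\sigma\boldsymbol e_a. \tag{11}
$$
For any such map, the Schwarz lemma gives $|\varphi(\zeta)-\sigma\boldsymbol p|_*\le2|\zeta|/\sqrt p$. Also, $|\sigma\boldsymbol p-c\boldsymbol p|_*=\sigma q<r$. Hence $\varphi$ maps the centered disk of radius $s_q=\sqrt p\,(r-\sigma q)/2$ into $\mathcal K$. Fact (a) yields
$$
\omega_a\ge\min\{1,\ \log t/\log s_q\}>0. \tag{12}
$$

**Part (i).** If $\sigma\boldsymbol e_a\in\mathcal K$, then $\omega_a=1$. Otherwise, let $f(\boldsymbol x)$ be the inner product of $\boldsymbol x-c\boldsymbol p$ with $\sigma\boldsymbol e_a-c\boldsymbol p$ associated with $|\cdot|_*$. This affine function satisfies $|f(\sigma\boldsymbol e_a)|>\|f\|_{\mathcal K}$, and rescaling it shows that $\omega_a<1$.

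Direct calculation gives
$$
|\sigma\boldsymbol e_a-c\boldsymbol p|_*^2=\sigma^2\frac{1-p_a}{p_a}+\sigma^2q^2,
\qquad
r^2=\sigma q(1-\sigma)+\sigma^2q^2.
$$
Both points therefore lie in $\mathcal K$ exactly when $\sigma(1-p)/p\le q(1-\sigma)$. This is the condition $\sigma\Lambda\le1$.

**Part (ii).** Write $x=x_a$, $x'=x_{1-a}$, $p'=1-p_a$, and $E=r^2-p'c^2$. The assumption on $q$ is equivalent to $r^2\ge c+c^2$. It implies $E>0$ and $E\ge c(1+cp_a)$.

The slice $\mathcal K\cap\{x'=0\}$ is the disk $\Delta$ with center $cp_a$ and radius $\sqrt{p_aE}$. Fact (a), with $\varphi(\zeta)=\zeta\boldsymbol e_a$, shows that $\omega_a$ is at least the stated value.

For the reverse inequality, put $\lambda=c/E$ and
$$
\pi(\boldsymbol x)=cp_a+\frac{x-cp_a}{1+\lambda x'}=\frac{x+\lambda cp_ax'}{1+\lambda x'}.
$$
Since $\lambda(1+cp_a)\le1$, every point of $\Omega$ satisfies
$$
|x+\lambda cp_ax'|<1-|x'|+\lambda cp_a|x'|\le1-\lambda|x'|\le|1+\lambda x'|.
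$$
Thus $\pi$ maps $\Omega$ holomorphically into $\mathbb D$. On $\mathcal K$,
$$
\frac{|x-cp_a|^2}{p_a}
\le r^2-\frac{|x'-cp'|^2}{p'}
\le E+2c\operatorname{Re}x'
\le E\,|1+\lambda x'|^2,
$$
so $\pi(\mathcal K)\subseteq\Delta$. Since $\pi(\sigma\boldsymbol e_a)=\sigma$, fact (b) applies. When $q=1$, we have $c=0$ and $r^2=\sigma$, which gives the stated special case.

**Part (iii).** The map $\pi(\boldsymbol x)=x_0-x_1$ sends $\Omega$ into $\mathbb D$ and $\sigma\boldsymbol e_0$ to $\sigma$. By Cauchy–Schwarz, it sends $\mathcal K$ into the disk with center $-cd$ and radius $r$. Apply fact (b).

**Part (iv).** Put $\kappa=\sigma(1+d)/(1+\sigma^2d)\in(0,1)$. As $q\to0$, the disk in part (iii) has $s=\Theta(\sqrt q)$ and $\psi(\sigma)\to\kappa$. Therefore
$$
\operatorname{hm}(\sigma;-cd,r)\,\log(1/q)\to2\log(1/\kappa).
$$
Since $s_q=\Theta(\sqrt q)$, inequality (12) now gives $\omega=\Theta(1/\log(1/q))$. To obtain the limit, it suffices to satisfy (11) with $t=\kappa$ for both policies.

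We use a quadratic map of the kind found among the complex geodesics of the $\ell_1$ ball (see Jarnicki and Pflug 2013). Define
$$
g(\zeta)=\frac{(\sigma-\zeta)(1-\sigma\zeta)}{2(1+\sigma^2d)},
\qquad
\varphi_0(\zeta)=\bigl(\zeta+g(\zeta),\ g(\zeta)\bigr).
$$
Then $\varphi_0(-\sigma d)=\sigma\boldsymbol p$ and $\varphi_0(\sigma)=\sigma\boldsymbol e_0$. On the unit circle, $g(\zeta)=-\eta\zeta$, where
$$
\eta=\frac{|1-\sigma\zeta|^2}{2(1+\sigma^2d)}.
$$
The hypothesis gives $\eta\in[0,1]$, so the $\ell_1$ norm of $\varphi_0$ equals one on the circle. This norm is subharmonic and is below one at $\zeta=\sigma$. The maximum principle gives $\varphi_0(\mathbb D)\subset\Omega$.

For policy 1, form the convex combination $(1-p_0/p_1)\sigma\boldsymbol e_0+(p_0/p_1)\varphi_0$ and exchange its coordinates. The resulting map $\varphi_1:\mathbb D\to\Omega$ sends $-\sigma d$ to $\sigma\boldsymbol p$ and $\sigma$ to $\sigma\boldsymbol e_1$.

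Precomposing either map with $\zeta\mapsto(\zeta-\sigma d)/(1-\sigma d\zeta)$ gives (11) with $t=\kappa$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** We have $W_a=\prod_{t\le T}X_t$, where
$$
X_t=1+\frac{S_t}{q}\left(\frac{\mathbb I\{Z_t=a\}}{p_a}-1\right).
$$
These factors are independent and satisfy
$$
\mathbb E[X_t\mid Z_t]=\frac{\mathbb I\{Z_t=a\}}{p_a},
\qquad
\mathbb EX_t^2=1+\frac{1-p_a}{p_aq}\le\Lambda.
$$

Fix the type. All of its logins show policy $a$ with probability $p_a^{T(a,a,\ldots)}$, and its revenue on that event is $Y(a,a,\ldots)$. Averaging first over sampling, then over assignments and types, gives $\mathbb E[YW_a]=\mathbb E\,Y(a,a,\ldots)$.

For a fixed type, the partial products form a martingale and $T\le L$ is a stopping time. Thus $\mathbb EW_a^2\le\Lambda^L$, and $Y(W_1-W_0)$ has second moment at most $4\Lambda^L$. The constant estimator zero gives the other upper bound.

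**Lower bound.** Let
$$
\beta=\frac{p(1-q)}{1-p+pq}\le\frac12,\qquad \phi(0)=1,\qquad\phi(1)=-\beta.
$$
For $|\varepsilon|\le1$, consider the population with $T\equiv L$ and Bernoulli revenue with conditional mean
$$
\frac12\Bigl\{1+\varepsilon\prod_{t=1}^L\phi(Z_t)\Bigr\}.
$$
Its rollout effect is $\varepsilon\{(-\beta)^L-1\}/2$, whose absolute value is at least $|\varepsilon|/4$.

Enlarge every record to include $Y$ and all the indicators $S_t$. We have
$$
\mathbb E\phi(Z_t)=\frac{pq}{1-p+pq},
\qquad
\operatorname{Var}\phi(Z_t)=\frac{p(1-p)}{(1-p+pq)^2}.
$$
Given the sampled assignments and their positions, the conditional mean of the product replaces each unsampled factor by $\mathbb E\phi$. The divergence from the population with $\varepsilon=0$ is therefore
$$
\chi^2=\varepsilon^2\bigl\{(\mathbb E\phi)^2+q\operatorname{Var}\phi\bigr\}^L
=\varepsilon^2\left(\frac{pq}{1-p+pq}\right)^L
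=\varepsilon^2\Lambda^{-L}.
$$
Apply Lemma 3 with $\varepsilon=\min\{1,\sqrt{\Lambda^L/n}\}$. ∎

### A.6 Proof of Proposition 2

**Upper bound.** If a sampled login records a purchase under policy $a$, assign the booking the value
$$
\frac{Y}{qp_a}\left(-\frac{1-q}{q}\right)^j,
$$
where $j$ is the number of earlier sampled logins and $0^0=1$. Assign zero otherwise.

Over the sampling, each earlier login contributes a factor with mean zero and second moment $(1-q)/q$. Only purchases at the first login contribute to the mean, which is therefore $\mathbb Ev_a$.

A purchase under $a$ after $t$ rejections has probability at most $p_a\tilde\sigma^t$. The second moment is thus at most
$$
\frac1{qp_a}\sum_{t\ge0}\left\{\frac{\tilde\sigma(1-q)}{q}\right\}^t<\infty.
$$
The difference of the two sample means estimates $\tau=\mathbb E(v_1-v_0)$ at rate $n^{-1/2}$.

**The populations.** Now suppose $\tilde\sigma(1-q)>q$. This is equivalent to $\tilde c>\tilde r$, so $\tilde\omega<1$. It also implies $q<1$.

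Let policy 0 charge $1/2$ and policy 1 charge $1$ for a single product. *High* customers accept both prices, *middle* customers accept only $1/2$, and *low* customers accept neither. High customers have mass $1/3$ and $H=1$. Given real numbers $u_t$ with $|u_t|\le(1-\sigma)/6$, set
$$
\Pr\{\text{middle},H>t\}=\sigma^t(\tfrac13+u_t),
\qquad
\Pr\{\text{low},H>t\}=\sigma^t(\tfrac13-p_1^tu_t).
$$
Both sequences decrease to zero. Their sum is $2/3$ at $t=0$ and is at most $\sigma^t$ for every $t$. They therefore define a population in $\mathcal V_\sigma$. Its effect differs by $|u_0|/2$ from that of the baseline $u\equiv0$.

The acceptance probabilities at the two prices are $2/3+u_0$ and $1/3$. Some logistic distribution has these upper-tail probabilities at $1/2$ and $1$. We can thus draw the valuation from that distribution and then draw $H$ given the customer's group.

**The records.** Put $U(\zeta)=\sum_tu_t\zeta^t$, $y=1-q+qz$, and $g(z)=U(\tilde\sigma y)=\sum_jg_jz^j$. Classify each middle or low customer by her group, whether she buys, and her number $j$ of sampled logins without a purchase.

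A middle customer buys after $t$ rejections with probability $p_0p_1^t\Pr\{\text{middle},H>t\}$. For nonbuyers, we use the identity
$$
\sum_{t\ge1}(\gamma_{t-1}-\gamma_t)x^t=\gamma_0-(1-x)\sum_{t\ge0}\gamma_tx^t
$$
for a tail sequence $\gamma$, with $x=p_1y$ for middle customers and $x=y$ for low customers. The generating functions in $j$ are as follows.

| Customers | Baseline | Change caused by $u$ |
|---|---|---|
| Middle buyers | $\dfrac{p_0}{3(1-\tilde\sigma y)}$ | $p_0\,g(z)$ |
| Middle nonbuyers | $\dfrac{(1-\sigma)p_1y}{3(1-\tilde\sigma y)}$ | $u_0-(1-p_1y)g(z)$ |
| Low | $\dfrac{(1-\sigma)y}{3(1-\sigma y)}$ | $-u_0+(1-y)g(z)$ |

Merge the two nonbuyer cells with $j=0$, both of which produce an empty record. The terms $\pm u_0$ then cancel. Add one cell for high customers, whose probability is unchanged. Given the cell, the distribution of the actual record does not depend on $u$. It suffices to bound the divergence between the cell distributions.

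Let $\vartheta=\tilde\sigma q/(1-\tilde c)$. Every cell with index $j$ has baseline probability at least a positive constant times $\vartheta^j$. Its probability changes by at most $2(|g_j|+|g_{j-1}|)$, where $g_{-1}=0$. Since $\tilde\sigma q/\sqrt\vartheta=\tilde r$, Parseval's identity gives
$$
\chi^2\le C'\sum_jg_j^2\vartheta^{-j}\le C'\max_{|\zeta-\tilde c|=\tilde r}|U(\zeta)|^2,
$$
where $C'$ depends only on $(\sigma,p,q)$.

**The perturbation.** Take $\psi$ and $s$ from (4) for the disk with center $\tilde c$ and radius $\tilde r$. Let $\nu$ be the least nonnegative integer with $s^\nu\le n^{-1/2}$, and set
$$
U=\varepsilon\psi^\nu,\qquad\varepsilon=\min\{(1-\sigma)/6,\ 1/\sqrt{C'}\}.
$$
The Taylor coefficients of $U$ are real, and they are bounded by $\varepsilon$ because $|U|\le\varepsilon$ on $\mathbb D$. Moreover, $\chi^2\le1/n$ and
$$
|u_0|=\varepsilon s^{\nu\tilde\omega}\ge\varepsilon s\,n^{-\tilde\omega/2}.
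$$
Lemma 3 completes the proof. ∎
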